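# Exact error exponent for polynomial multi-regression with proportionally many samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least squares regression over the polynomials of degree $d$ in $s$ variables that are bounded by one on the cube. Here $s$ is fixed, the number of independent samples is asymptotic to $\rho$ times the dimension of the polynomial space, and the noise and approximation errors have size $e^{-td}$. For every input distribution $\nu$, and every $\rho$ with at most one exception, we determine the exponential order of the worst-case error and show that no estimator improves it. The exponent solves a double obstacle problem for the complex Monge–Ampère operator. This gives a multivariate form, for random nodes, of Rakhmanov's constrained equilibrium principle. We also find the exact exponent for learning bounded holomorphic functions on a convex domain from $n$ noiseless samples with a bounded density on the cube. The optimal uniform error is $\exp\{n^{1/s}(\max u+o(1))\}$, where $(dd^cu)^s=s!\,\nu$ and $u$ has zero boundary values.

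**Keywords** learning theory, least squares, rate of convergence, Christoffel function, Monge–Ampère equation

## 1 Introduction

The convergence rate of least squares over a compact hypothesis space is a basic question of learning theory [1]. In 2012, Xu, Zhang and Cao [2] took as hypothesis space the uniformly bounded polynomials on $[-1,1]^s$. They gave upper and lower bounds that differ by a logarithm, and asked for the exact order of convergence. For noise of constant size, that logarithm can be removed. Koltchinskii's localized bounds [3] give a sample error of order $D/n$, where $D$ is the dimension of the space and $n$ is the sample size. Mourtada et al. [4] obtained the same order for truncated least squares.

These bounds say little when the data are accurate. One then wants $D$ to be comparable with $n$, and the input distribution becomes decisive. In 2013, Cohen et al. [5] gave sufficient conditions for stability, and in 2017 Cohen and Migliorati [6] optimized the sampling distribution. Both works need $n$ of order at least $D\log D$. Results for designed nodes with $n$ of order $D$ can be found in [7, 8].

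If the distribution is imposed and $n/D$ stays bounded, errors can be amplified exponentially. In one variable this Runge phenomenon is well understood. Coppersmith and Rivlin [9] found its order for equispaced nodes in 1992. In 1996, Rakhmanov [10] showed that such problems are governed by an equilibrium measure constrained to lie below the node distribution; see also Dragnev and Saff [11].

In several variables the limit distribution of the nodes does not determine the answer. Indeed, the nodes can be moved onto $d$ parallel hyperplanes without changing it, and then a polynomial of degree $d$ vanishes at all of them. Berman, Boucksom and Witt Nyström [12, 13] described optimally placed nodes, and Berman [14] described nodes drawn from repulsive Gibbs measures. For independent nodes, Berman [15] raised the question of the asymptotics of the mean logarithmic Vandermonde determinant. We know of no earlier multivariate form of Rakhmanov's principle.

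In this paper we show that independence restores the principle, for every input distribution. We first determine the exponential growth of the empirical Christoffel function when $n/D$ converges, apart from at most one critical ratio. This gives an upper bound for the algorithm of [2] with exponentially accurate data. We then prove a matching lower bound for all estimators. The main new step is a reweighting of the sample by its leave-one-out variances, combined with the compactness of plurisubharmonic functions.

## 2 Learning algorithm and upper bound for the error exponent

Let $X\subset\mathbb C^s$ be a compact convex set that lies in no complex affine hyperplane. For regression we take $X=[-1,1]^s$, but other sets are needed for Theorem 3. Let $\mathcal H_d$ be the polynomials of degree at most $d$ in each variable, or those of total degree at most $d$. Put $D=\dim\mathcal H_d$ and $\|f\|_X=\max_X|f|$.

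The inputs $x_1,x_2,\ldots$ are independent, with an arbitrary Borel distribution $\nu$ on $X$. We fix $t>0$ and take limits with
$$d\to\infty,\qquad n/D\to\rho\in(0,\infty).$$

On the cube, let $\mathcal F_d$ be the set of real $f\in\mathcal H_d$ with $\|f\|_X\le1$. The algorithm of [2], with its bound normalized to one, is
$$f_{\boldsymbol z}=\arg\min_{f\in\mathcal F_d}\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2. \tag{1}$$
Put $\sigma=e^{-td}$. Let $\mathcal M_d$ be the class of conditional laws of $y$ given $x$ whose variance is at most $\sigma^2$ and whose regression function $m$ is within uniform distance $\sigma$ of $\mathcal F_d$. We write $\mathbf E_y$ for expectation given the inputs.

To describe the exponent we need some pluripotential theory [16–18]. Let $h(z)=\sum_j\log^+|z_j|$ for the first kind of degree, and $h(z)=\max_j\log^+|z_j|$ for total degree. Let $\mathcal L$ be the plurisubharmonic (psh) functions $u$ on $\mathbb C^s$ with $u-h$ bounded above. Let $\mathcal L^+$ be those with $u-h$ bounded. Thus $d^{-1}\log|f|\in\mathcal L$ for nonzero $f\in\mathcal H_d$.

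We normalize $dd^c$ by $(dd^c\log|z|)^s=\delta_0$. Let $\kappa=s!$ for the first kind of degree and $\kappa=1$ for total degree. For $u\in\mathcal L^+$, the measure $\mathrm{MA}(u)=\kappa^{-1}(dd^cu)^s$ has mass one. Put
$$V=\sup\{u\in\mathcal L:\ u\le0\text{ on }X\},\qquad \mu=\mathrm{MA}(V).$$
For the cube, $\mu$ is the Chebyshev measure $\prod_j\pi^{-1}(1-x_j^2)^{-1/2}dx_j$. The Monge–Ampère energy is
$$W(u)=\frac1{\kappa(s+1)}\sum_{j=0}^s\int(u-V)\,(dd^cu)^j\wedge(dd^cV)^{s-j}.$$

A set is pluripolar if it lies in $\{u=-\infty\}$ for some psh $u\not\equiv-\infty$. There is a unique decomposition $\nu=\nu_c+\nu_p$, where $\nu_p$ is carried by a pluripolar set and $\nu_c$ charges no such set. If $\nu$ has a density on the cube, then $\nu_c=\nu$.

**Definition 1.** Let $\mathcal C_t=\{u\in\mathcal L^+:0\le u\le t\text{ on }X\}$, and put
$$J(u)=W(u)-\rho\int u\,d\nu_c,\qquad \Phi(t)=\sup_{u\in\mathcal C_t}J(u).$$
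We call $\rho$ *noncritical* if $\rho\,\nu_c(X)\ne1$.

**Proposition 1.** Let $\rho$ be noncritical.

1) $J$ has exactly one maximizer $\varphi=\varphi_t$ in $\mathcal C_t$. It is the only element of $\mathcal C_t$ for which $\mathrm{MA}(\varphi)$ is carried by $X$ and
$$\mathrm{MA}(\varphi)\ge\rho\nu_c\ \text{ on }X\cap\{\varphi>0\},\qquad \mathrm{MA}(\varphi)\le\rho\nu_c\ \text{ on }X\cap\{\varphi<t\}. \tag{2}$$

2) $\varphi$ vanishes on $X$ if and only if $\rho\nu\ge\mu$.

3) As $t\to0$, $\varphi_t/t$ tends to $1$ in $L_1((\mu-\rho\nu_c)_+)$ and to $0$ in $L_1((\rho\nu_c-\mu)_+)$.

4) If $\rho\nu_c(X)>1$, then $\varphi_t$ equals a fixed function $\varphi_\infty$ for all large $t$.

Choose Fekete points $\zeta_1,\ldots,\zeta_D\in X$, that is, points maximizing the modulus of the Vandermonde determinant of $\mathcal H_d$. Their Lagrange polynomials satisfy $\|\ell_j\|_X\le1$. Put $v=(\ell_1,\ldots,\ell_D)^T$ and
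$$A=\sum_{i=1}^nv(x_i)v(x_i)^*+\sigma^2I,\qquad \|f\|_A^2=\sum_{i=1}^n|f(x_i)|^2+\sigma^2\sum_{j=1}^D|f(\zeta_j)|^2.$$
Then
$$\sigma^2D^{-1}\|f\|_X^2\le\|f\|_A^2\le(n+D)\|f\|_X^2,\qquad f\in\mathcal H_d. \tag{3}$$
The reciprocal Christoffel function of this norm and its exponent are
$$K(z)=\max_{0\ne f\in\mathcal H_d}\frac{|f(z)|^2}{\|f\|_A^2}=v(z)^*A^{-1}v(z),\qquad U_d=\frac1{2d}\log K.$$

**Theorem 1.** For every $\nu$, $\rho$ and $t$,
$$\frac1{2dD}\log\det A\to-\Phi(t)\quad\text{in probability}.$$
If $\rho$ is noncritical, then $U_d\to\varphi$ in $L_{1,\rm loc}(\mathbb C^s)$ in probability, and the following also hold.

1) In probability, $U_d\to\varphi$ in $L_1(\lambda)$ for each finite measure $\lambda$ on $X$ that charges no pluripolar set, and $U_d\to0$ in $L_1(\nu_p)$.

2) In probability, $\max_XU_d\to\max_X\varphi$.

3) For each continuous $Q>\varphi$ on $X$, the probability that $U_d<Q$ on $X$ tends to one.

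This gives the upper bound for the learning algorithm.

**Corollary 1.** Let $X$ be the cube, let $\rho$ be noncritical, and let $Q>\varphi$ be continuous on $X$. With probability tending to one over the inputs,
$$\sup_{\mathcal M_d}\ \mathbf E_y\max_{x\in X}\ e^{2d(t-Q(x))}\,(f_{\boldsymbol z}(x)-m(x))^2\le1.$$

If the constraint in (1) is dropped, we can treat noise of any size.

**Corollary 2.** Let $X$ be the cube and $\rho\nu_c(X)>1$. With probability tending to one, ordinary least squares in $\mathcal H_d$ has a unique solution. For independent noise of variance one, let $K^\circ(x)$ be its conditional variance at $x$. Then statements 1)–3) of Theorem 1 hold for $(2d)^{-1}\log K^\circ$, with $\varphi_\infty$ in place of $\varphi$.

By Proposition 1, ordinary least squares therefore avoids exponential amplification on the cube exactly when $\rho\nu\ge\mu$. For uniformly distributed inputs this fails at every finite $\rho$.

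## 3 Lower bound for the error exponent and learning of analytic functions

We now show that the exponent in Corollary 1 is exact. Define two risks at a point $x$. The first is $\sup_{\mathcal M_d}\mathbf E_y(f_{\boldsymbol z}(x)-m(x))^2$. The second is the infimum of this quantity over all estimators. Let $r_d(x)$ denote either one. Define $R_d$ in the same two ways for the loss $\max_X|f-m|^2$.

**Theorem 2.** Let $X$ be the cube, let $\nu$ be arbitrary, and let $\rho$ be noncritical. Uniformly on $X$,
$$r_d(x)=\exp\{-2d(t-U_d(x))+O(\log d)\},$$
where $U_d$ converges as in Theorem 1. Moreover,
$$\frac1{2d}\log R_d\to\max_X\varphi-t\quad\text{in probability}. \tag{4}$$
If Lebesgue measure on the cube is absolutely continuous with respect to $\nu$, then (4) also holds for the loss $\int(f-m)^2d\nu$.

*Proof.* The upper bounds follow from inequality (A8) of the Appendix and from Theorem 1.

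For the lower bounds, take a real $g\in\mathcal H_d$ with $\|g\|_A=1$, and put $m_\pm=\pm\sigma D^{-1/2}g$. By (3), $m_\pm\in\mathcal F_d$. Add Gaussian noise of variance $\sigma^2$. The two mean vectors are at distance at most $2\sigma$, so the two densities $p_\pm$ of the data satisfy $\int\min(p_+,p_-)\ge1/4$.

For any seminorm $N$ and any $f$ we have $N(f-m_+)^2+N(f-m_-)^2\ge2N(m_+)^2$. Hence every estimator $f$ satisfies
$$\max_\pm\mathbf E_yN(f-m_\pm)^2\ge\frac{\sigma^2N(g)^2}{4D}.$$
Choosing $g$ with $g(x)^2=K(x)$ proves the claim for $r_d(x)$. Maximizing over $x$ proves (4).

For the last claim, some member $g$ of a real $\|\cdot\|_A$-orthonormal basis satisfies $\int g^2d\nu\ge D^{-1}\int K\,d\nu$. By fact (F2) of the Appendix, the set $X\cap\{\varphi>\max_X\varphi-\varepsilon\}$ has positive Lebesgue measure, and hence positive $\nu_c$-measure. Since $U_d\to\varphi$ in $L_1(\nu_c)$, we get $(2d)^{-1}\log\int K\,d\nu\to\max_X\varphi$ in probability. ∎

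Theorem 1 also gives the exact exponent for a fixed infinite-dimensional class. Let $\Omega\subset\mathbb C^s$ be a bounded convex domain containing $Y=[-1,1]^s$. Suppose that $\nu$ is at most a constant times the Chebyshev measure of $Y$. This includes every bounded density. Put
$$e_n(z)=\sup\{|f(z)|:\ f\text{ holomorphic on }\Omega,\ |f|\le1,\ f(x_1)=\cdots=f(x_n)=0\}.$$
Within a factor of two, $e_n(z)$ is the least worst-case error of predicting $f(z)$ from exact data, over all holomorphic $f$ bounded by one on $\Omega$.

**Theorem 3.** Under these assumptions there is a unique bounded psh function $u$ on $\Omega$ with
$$(dd^cu)^s=s!\,\nu,\qquad u(z)\to0\ \text{ as }z\to\partial\Omega.$$
In probability, $n^{-1/s}\log e_n\to u$ in $L_{1,\rm loc}(\Omega)$, and
$$n^{-1/s}\log\max_Ye_n\to\max_Yu<0.$$

For $s=1$ this follows from Blaschke products. For $s\ge2$ it is a counterpart, for random samples, of the Zakharyuta–Nivoche asymptotics for Kolmogorov widths [19].

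Finally, we treat the square Vandermonde determinant. The next corollary answers the question of [15] for the stated measures on $\mathbb C^s$. We make no claim about general polarized manifolds.

**Corollary 3.** Let $X$ be as in Section 2. Let $\nu$ have a bounded density with respect to Lebesgue measure on the real affine hull of $X$. Then, in mean,
$$\frac1{dD}\log\big|\det[\ell_j(x_i)]_{i,j\le D}\big|\ \to\ -\sup_{u\in\mathcal L^+}\Big(W(u)-\int u\,d\nu\Big).$$

## 4 Conclusions

We have determined the error exponent of least squares over bounded multivariate polynomials, for exponentially accurate data and a noncritical limiting ratio $n/D$. No assumption on the input distribution is needed, and the algorithm is optimal at this scale.

The exponent is nonlocal in general. By Proposition 1 it becomes local as $t\to0$. To first order, the algorithm then retains the accuracy of the data where $\rho\nu$ exceeds the Chebyshev measure, and none of it where $\rho\nu$ is smaller.

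The results concern exponents in a fixed dimension. They do not quantify the terms $o(d)$, and they give no new rate for algorithm (1) at constant noise level. At the critical ratio we determine the determinant but not the pointwise exponent.

## Appendix

### 1 Facts from pluripotential theory

The class $\mathcal L^+$ corresponds to the bounded psh metrics on $\mathcal O(1,\ldots,1)$ over $(\mathbb P^1)^s$, or on $\mathcal O(1)$ over $\mathbb P^s$. We use the following known facts.

**(F1)** [16–18] A sequence in $\mathcal L$ with $\max_Xu_k$ bounded has a subsequence converging in $L_{1,\rm loc}$ to an element of $\mathcal L$. Suppose that psh functions $u_k$ tend to a psh function $u$ in $L_{1,\rm loc}$. Then $\limsup u_k\le u$, with equality outside a pluripolar set. If $Q>u$ is continuous on a compact set, then $u_k<Q$ there for large $k$ (Hartogs' lemma). Every pluripolar set lies in $\{\psi=-\infty\}$ for some $\psi\in\mathcal L$.

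**(F2)** If $u$ is psh near the real cube and $u\le c$ almost everywhere on the cube, then $u\le c$ on the whole cube. In one variable, a subset of full measure of an interval is not thin at any point of the interval. Fubini's theorem gives the general case. In particular, pluripolar sets are Lebesgue null in $\mathbb R^s$.

**(F3)** [16, 20] $W$ is nondecreasing and concave on $\mathcal L^+$, and $W(u+c)=W(u)+c$. We have
$$W(w)\le W(u)+\int(w-u)\,\mathrm{MA}(u),$$
with equality only if $w-u$ is constant. Both $W$ and $\mathrm{MA}$ are continuous under uniform convergence, and under monotone almost everywhere convergence within $\mathcal L^+$. The measure $\mathrm{MA}(u)$ charges no pluripolar set.

**(F4)** [12] Let $Z$ be $X$ or a closed polydisc, and let $Q$ be continuous on $Z$. Put
$$V_{Z,Q}=\sup\{u\in\mathcal L:u\le Q\text{ on }Z\},\qquad \Delta_d(Z,Q)=\max_{\xi\in Z^D}\big|\det[\ell_j(\xi_k)]\big|\,e^{-d\sum_kQ(\xi_k)}.$$
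Then $V_{Z,Q}\in\mathcal L^+$, the measure $\mathrm{MA}(V_{Z,Q})$ is carried by $Z$, and for continuous $g$,
$$\frac1{dD}\log\Delta_d(Z,Q)\to-W(V_{Z,Q}),\qquad \frac{d}{d\varepsilon}W(V_{Z,Q+\varepsilon g})=\int g\,\mathrm{MA}(V_{Z,Q+\varepsilon g}).$$
No upper regularization of $V_{Z,Q}$ is needed. Each point of $Z$ lies in arbitrarily small nonsingular complex-affine images of the real cube inside $Z$, so (F2) applies. We abbreviate $V_{X,Q}$ to $V_Q$.

**(F5)** [16] Let $u,w$ be bounded psh functions on a bounded domain, with $\liminf(u-w)\ge0$ at the boundary. If $(dd^cu)^s\le(dd^cw)^s$ on $\{u<w\}$, then $w\le u$. This is the comparison principle applied to $w+\varepsilon(|z|^2-R^2)$ for large $R$.

The first part of the next lemma is due to Cegrell [21].

**Lemma A1.** Let $\lambda$ be a finite measure with compact support that charges no pluripolar set.

1) If psh functions $u_k$ are uniformly bounded and tend to a psh function $u$ in $L_{1,\rm loc}$ near the support of $\lambda$, then $u_k\to u$ in $L_1(\lambda)$.

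2) $\sup\{\lambda(u<-T):u\in\mathcal L,\ \max_Xu=0\}\to0$ as $T\to\infty$.

*Proof.* By (F1), $\int(u_k-u)_+d\lambda\to0$. Let $w$ be a weak $L_2(\lambda)$ limit of a subsequence. Suitable convex combinations of its tails converge to $w$ $\lambda$-almost everywhere. They also converge to $u$ in $L_{1,\rm loc}$, so (F1) gives $w=u$ $\lambda$-almost everywhere. Thus $\int u_k\,d\lambda\to\int u\,d\lambda$, which proves 1).

If 2) fails, there are $u_k\to u\in\mathcal L$ with $\lambda(u_k<-k)\ge\varepsilon$. Applying 1) to $\max(u_k,-T)$ gives $\lambda(u\le1-T)\ge\varepsilon$ for every $T$. Then $\lambda$ charges $\{u=-\infty\}$, a contradiction. ∎

### 2 Proof of Theorem 1

We begin with a matrix lemma. The weights $1/(1+k_i)$ are familiar from the resolvent method for sample covariance matrices [22]. Here they split off a large factor of the determinant without changing the exponent of $K$.

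**Lemma A2.** Let $A=A_0+\sum_{i=1}^nv_iv_i^*$, with $A_0$ positive definite. Put $A_i=A-v_iv_i^*$ and $k_i=v_i^*A_i^{-1}v_i$. For $G\subset\{1,\ldots,n\}$, define
$$A'=A-\sum_{i\in G}v_iv_i^*,\qquad B=A'+\sum_{i\in G}\frac{v_iv_i^*}{1+k_i}.$$
Then
$$\det A\ge2^{-n}\det B\prod_{i\in G}(1+k_i), \tag{A1}$$
and for every vector $b$,
$$b^*B^{-1}b\le b^*A^{-1}b+\sum_{i\in G}b^*A_i^{-1}b. \tag{A2}$$

*Proof.* Lower the weights one at a time. When index $i$ is treated, the sum $C$ of all other terms satisfies $C\preceq A_i$. Hence $k=v_i^*C^{-1}v_i\ge k_i$. The determinant is divided by
$$\frac{1+k}{1+k/(1+k_i)}.$$
This is nondecreasing in $k$, and at $k=k_i$ it is at least $(1+k_i)/2$. This proves (A1).

Put $a=A^{-1}b$. For any vector $c$ we have $c^*b=c^*A'a+\sum_{i\in G}(c^*v_i)(v_i^*a)$. By the Cauchy–Schwarz inequality,
$$|c^*b|^2\le(c^*Bc)\Big(a^*A'a+\sum_{i\in G}(1+k_i)|v_i^*a|^2\Big).$$
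Here $a^*A'a\le b^*A^{-1}b$. The Sherman–Morrison formula gives
$$(1+k_i)|v_i^*a|^2=b^*A_i^{-1}b-b^*A^{-1}b.$$
Taking $c=B^{-1}b$ proves (A2). ∎

We apply the lemma with $v_i=v(x_i)$ and $A_0=\sigma^2I$. Let $U_d^{(i)}$ be $U_d$ computed without $x_i$, so that $k_i=\exp\{2dU_d^{(i)}(x_i)\}\le De^{2dt}$. Put
$$Z_d=\frac1{2dD}\log\det A,\qquad T_d=\frac1{2dD}\sum_{i=1}^n\log(1+k_i).$$
Both are bounded by deterministic constants.

**Step 1. Compactness.** Apply (3) to monomials, and use the bound $|f|\le\|f\|_Xe^{dV}$. This gives
$$\max\{h-C,\,-o(1)\}\le U_d\le U_d^{(i)}\le V+t+o(1)\quad\text{on }\mathbb C^s. \tag{A3}$$
The error terms are deterministic and uniform for $n=O(D)$. By (F1), these functions form a relatively compact family in $L_{1,\rm loc}$, and every limit as $d\to\infty$ lies in $\mathcal C_t$. Under (A3), convergence in $L_{1,\rm loc}$ is equivalent to convergence in $L_1(\gamma)$, where $\gamma$ is the standard Gaussian measure on $\mathbb C^s$.

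**Step 2. Upper bound for the determinant.** Almost surely the empirical measures converge weakly to $\nu$. Fix such an outcome, and let $Q:X\to[0,t]$ be continuous.

Since $I=\sum_jv(\zeta_j)v(\zeta_j)^*$, the Cauchy–Binet formula writes $\det A$ as a sum of at most $2^{n+D}$ weighted squared determinants. As $Q\ge0$ and $\sigma^2e^{2dQ}\le1$, each is at most $\Delta_d(X,Q)^2\exp\{2d\sum_iQ(x_i)\}$. By (F4),
$$\limsup Z_d\le-W(V_Q)+\rho\int Q\,d\nu.$$
Given $u\in\mathcal C_t$, let such functions $Q$ decrease to $u|_X$. Since $V_Q\ge u$, we obtain $\limsup Z_d\le-W(u)+\rho\int u\,d\nu$.

To remove $\nu_p$, we may assume $u\ge V$, because replacing $u$ by $\max(u,V)$ does not decrease $J$. Choose $\psi\in\mathcal L$ with $\psi\le V$ and $\psi=-\infty$ on a set carrying $\nu_p$. The function
$$u_\varepsilon=\max\{(1-\varepsilon)u+\varepsilon\psi,\ V\}$$
belongs to $\mathcal C_t$, is at most $u$, and vanishes $\nu_p$-almost everywhere. As $\varepsilon\downarrow0$, it increases to $u$ outside a pluripolar set. Apply the preceding bound to $u_\varepsilon$ and use (F3). This gives $\limsup Z_d\le-J(u)$. Hence
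$$\limsup Z_d\le-\Phi(t)\quad\text{almost surely}. \tag{A4}$$

**Step 3. Stable sample sizes.** For fixed $d$, let $a(n)=\mathbf E\int U_d\,d\gamma$. This is nonincreasing in $n$ and bounded by (A3). By exchangeability, the nonnegative variable
$$\delta_d=\frac1n\sum_{i=1}^n\int\big(U_d^{(i)}-U_d\big)\,d\gamma$$
has mean $a(n-1)-a(n)$. Hence there are sample sizes $n^-\le n\le n^+$, both within $\sqrt D+1$ of $n$, at which $\mathbf E\delta_d=O(D^{-1/2})$.

Both $Z_d$ and $U_d$ are monotone in the sample size, and $n^\pm/D\to\rho$. It therefore suffices to prove the theorem when $\mathbf E\delta_d\to0$. To prove convergence in probability, we start from an arbitrary subsequence and pass to a further one along which $\delta_d\to0$ almost surely.

**Step 4. Lower bound for the determinant.** Fix an outcome with $\delta_d\to0$. Take any further subsequence, possibly depending on the outcome, along which $U_d\to u\in\mathcal C_t$. We claim that along it
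$$\liminf(Z_d-T_d)\ge-W(u). \tag{A5}$$

Let $G$ consist of the indices with $\int(U_d^{(i)}-U_d)\,d\gamma\le\sqrt{\delta_d}$. At most $n\sqrt{\delta_d}$ indices are omitted, and they contribute $o(1)$ to $T_d$.

Let $Z$ be a closed polydisc and let $Q>u$ be continuous on $Z$. For large $d$,
$$U_d<Q\quad\text{and}\quad U_d^{(i)}<Q\quad\text{on }Z,\text{ for all }i\in G.$$
Otherwise we could select violating functions that converge to $u$, contrary to Hartogs' lemma. Now (A2) gives
$$v(z)^*B^{-1}v(z)\le(n+1)e^{2dQ(z)},\qquad z\in Z.$$
For $\xi\in Z^D$, Hadamard's inequality yields
$$\frac{|\det[\ell_j(\xi_k)]|^2}{\det B}=\det\big[v(\xi_k)^*B^{-1}v(\xi_l)\big]\le(n+1)^De^{2d\sum_kQ(\xi_k)}.$$
Thus $\det B\ge(n+1)^{-D}\Delta_d(Z,Q)^2$. By (A1) and (F4),
$$\liminf(Z_d-T_d)\ge-W(V_{Z,Q}).$$
Let the polydiscs increase to $\mathbb C^s$ and let $Q$ decrease to $u$. Since $V_{Z,Q}\ge u$ everywhere and $V_{Z,Q}\le Q$ on $Z$, the envelopes decrease to $u$. Then (F3) proves (A5).

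**Step 5. Use of independence.** Put $S_d=T_d-\rho\int U_d\,d\nu_c$. Along any subsequence as in Step 4, Lemma A1 gives $\int U_d\,d\nu_c\to\int u\,d\nu_c$. So (A4) and (A5) imply
$$\limsup S_d\le J(u)-\Phi(t)\le0. \tag{A6}$$
By the compactness in Step 1, $(S_d)_+\to0$ almost surely along the whole sequence of Step 3. By boundedness, $\mathbf E(S_d)_+\to0$.

On the other hand, $x_i$ is independent of $U_d^{(i)}$, and $U_d^{(i)}\ge U_d$. Therefore
$$\mathbf ET_d\ge\frac1D\sum_{i=1}^n\mathbf EU_d^{(i)}(x_i)\ge\frac nD\,\mathbf E\int U_d\,d\nu.$$
It follows that
$$\mathbf ES_d\ge\rho\,\mathbf E\int U_d\,d\nu_p-o(1)\ge-o(1). \tag{A7}$$
Hence $\mathbf E|S_d|\to0$. Since $U_d\ge-o(1)$, we also get $\mathbf E\int|U_d|\,d\nu_p\to0$.

Pass to a further deterministic subsequence along which $S_d\to0$ almost surely. By (A6), every limit point $u$ of $U_d$ now maximizes $J$. In particular, a maximizer exists. Along a subsequence converging to $u$, (A5) gives $\liminf Z_d\ge-J(u)=-\Phi(t)$. With (A4), this proves $Z_d\to-\Phi(t)$.

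**Step 6. Uniqueness.** Let $u$ and $w$ be maximizers. By concavity their midpoint is also one, so the two inequalities of (F3) at the midpoint are equalities. Thus $w=u+c$, and
$$0=J(w)-J(u)=c\,(1-\rho\nu_c(X)).$$
For noncritical $\rho$ we get $c=0$. Therefore $U_d\to\varphi$ in $L_{1,\rm loc}$ in probability.

Statement 1) follows from Lemma A1 and Step 5. Statement 3) and the upper bound in 2) follow from Hartogs' lemma. For the lower bound in 2), choose a nonsingular complex-affine image of the real cube inside $X$ that contains a maximum point of $\varphi$. Apply (F2) and statement 1) to its Lebesgue measure. ∎

### 3 Proofs of Proposition 1 and Corollaries 1 and 2

*Proof of Proposition 1.* 1) Existence and uniqueness of the maximizer were shown in Steps 5 and 6.

Suppose that $u\in\mathcal C_t$ satisfies (2) and that $\mathrm{MA}(u)$ is carried by $X$. For $w\in\mathcal C_t$, (F3) gives
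$$J(w)-J(u)\le\int_X(w-u)\,d(\mathrm{MA}(u)-\rho\nu_c)\le0,$$
because $w>u$ implies $u<t$, and $w<u$ implies $u>0$. So $u=\varphi$.

For the converse, let continuous $Q_k$ decrease to $\varphi|_X$. For continuous $g$, the functions $V_{Q_k+\varepsilon g}$ decrease to some $w_\varepsilon\in\mathcal L^+$. We have $w_\varepsilon\le\varphi+\varepsilon g$ on $X$ and $|w_\varepsilon-w_0|\le\varepsilon\|g\|_X$.

The function $w_0$ is at least $\varphi$ and equals $\varphi$ on $X$. It is therefore a maximizer, so $w_0=\varphi$. Hence $\mathrm{MA}(\varphi)$ is carried by $X$. Integrating the derivative formula of (F4) and letting $k\to\infty$ gives
$$W(w_\varepsilon)-W(\varphi)=\int_0^\varepsilon\!\!\int g\,\mathrm{MA}(w_\tau)\,d\tau=\varepsilon\int g\,\mathrm{MA}(\varphi)+o(\varepsilon).$$
If $\varphi+\varepsilon g\le t$ on $X$, then $\max(w_\varepsilon,V)\in\mathcal C_t$, and so
$$W(w_\varepsilon)-W(\varphi)\le\rho\int\big((\varphi+\varepsilon g)_+-\varphi\big)\,d\nu_c.$$
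Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Taking $g\le0$ gives the first inequality of (2). Taking $g\ge0$ with compact support in the relatively open set $X\cap\{\varphi<t\}$ gives the second.

2) If $\varphi=0$ on $X$, then $\varphi=w_0=V$, and (2) gives $\mu\le\rho\nu$. Conversely, if $\mu\le\rho\nu$, then $\mu\le\rho\nu_c$, so $V$ satisfies (2).

3) Put $\theta=\mu-\rho\nu_c$. By (F3), $\Phi(t)\le\int\varphi_t\,d\theta\le t\,\theta_+(X)$. For continuous $g:X\to[0,1]$, (F4) gives
$$\Phi(t)\ge J(V_{tg})\ge t\int g\,d\theta+o(t).$$
Thus $\int(\varphi_t/t)\,d\theta\to\theta_+(X)$. Since $0\le\varphi_t/t\le1$ on $X$, the claim follows.

4) By (2), $\nu_c(\varphi_t=0)\ge\nu_c(X)-1/\rho>0$. Apply Lemma A1 to $\varphi_t-\max_X\varphi_t$. This gives $\max_X\varphi_t\le T_0$, with $T_0$ independent of $t$. For $t>T_0$, the function $\varphi_t$ therefore satisfies (2) for every larger parameter as well. ∎

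*Proof of Corollary 1.* Choose $f^\circ\in\mathcal F_d$ within $\sigma$ of $m$, and put $g=f_{\boldsymbol z}-f^\circ$. The definition of $f_{\boldsymbol z}$ gives
$$\sum_ig(x_i)^2\le4\sum_i(y_i-f^\circ(x_i))^2.$$
As $\|g\|_X\le2$, we have $\mathbf E_y\|g\|_A^2\le(8n+4D)\sigma^2$. Also $g^2\le K\|g\|_A^2$ and $K\ge1/(n+D)$. Hence
$$\mathbf E_y\max_X\frac{(f_{\boldsymbol z}-m)^2}{K}\le18(n+D)\sigma^2. \tag{A8}$$
By upper semicontinuity, $Q-\varepsilon>\varphi$ on $X$ for some $\varepsilon>0$. Apply statement 3) of Theorem 1 to $Q-\varepsilon$. ∎

*Proof of Corollary 2.* Take $t>T_0$. By Theorem 1, with probability tending to one,
$$\operatorname{tr}A^{-1}=\sum_jK(\zeta_j)\le\frac1{2\sigma^2}.$$
On this event $A/2\preceq A-\sigma^2I\preceq A$. So the least squares solution is unique, and its variance $K^\circ=v^*(A-\sigma^2I)^{-1}v$ lies between $K$ and $2K$. ∎

### 4 Proofs of Theorem 3 and Corollary 3

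For $n\le D$, let $\beta_i$ be the distance from $v(x_i)$ to the span of the other vectors $v(x_k)$. Given the other inputs, choose $g\in\mathcal H_d$ that vanishes at all of them and has $\sum_j|g(\zeta_j)|^2=1$. Then $\beta_i\ge|g(x_i)|$ and $\|g\|_X\ge D^{-1/2}$. Therefore
$$\mathrm{Prob}(\beta_i<e^{-dT})\le\sup_{0\ne g\in\mathcal H_d}\nu\big(|g|<\sqrt D\,e^{-dT}\|g\|_X\big). \tag{A9}$$

*Proof of Theorem 3.* We use total degree. Let $p$ be the Minkowski functional of $\Omega$, and let $V_Y$ be the extremal function $V$ of the cube.

For suitable constants, $\max\{V_Y-C_1,\ C_2(p-1)\}$ equals $V_Y-C_1$ near $Y$ and tends to zero at $\partial\Omega$. A multiple of it is a bounded subsolution of the equation for $u$. Kołodziej's theorem [23] states that the Dirichlet problem then has a bounded solution. Uniqueness follows from (F5), and $u<0$ by the maximum principle. If $C_0(p-1)\le\inf u$ on $Y$, then (F5) also gives
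$$u\ge C_0(p-1)\quad\text{on }\Omega. \tag{A10}$$

For a large constant $L$, take $d=\lceil Ln^{1/s}\rceil$. Then $n/D\to\rho=s!/L^s<1$, so $\rho$ is noncritical. Write $M=\sup|u|$.

**Upper bound.** Take $X=\alpha\overline\Omega$, where $\alpha<1$ and $Y\subset\alpha\Omega$. By the Bernstein–Walsh–Siciak theorem [24] and the uniform boundedness principle, there are $t,C>0$ with the following property. Every holomorphic $f$ bounded by one on $\Omega$ is within $Ce^{-td}$ on $X$ of some $g\in\mathcal H_d$.

If $f$ vanishes on the sample, then $\|g\|_A^2\le C'(n+D)e^{-2td}$. Hence, uniformly on $X$,
$$n^{-1/s}\log e_n\le L(U_d-t)+o(1).$$
Choose $L>M/t$, and put $\psi=L(\varphi-t)$ and $\tilde u=u+C_0(1-\alpha)$. Since $\psi\le0$ on $X$, (A10) gives $\liminf(\tilde u-\psi)\ge0$ at $\partial(\alpha\Omega)$.

On $\{\tilde u<\psi\}$ we have $\varphi>0$. There (2) gives $(dd^c\psi)^s\ge s!\,\nu=(dd^c\tilde u)^s$. By (F5), $\psi\le u+C_0(1-\alpha)$ on $\alpha\Omega$. Apply Theorem 1 and let $\alpha\uparrow1$. It follows that $(n^{-1/s}\log e_n-u)_+\to0$ in Lebesgue measure on $\Omega$, in probability.

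**Lower bound.** Now take $X=\overline\Omega\subset\{|z|<R\}$. Define $w=u$ on $\Omega$, and
$$w=\max\{C_0(p-1),\ L\log(|z|/R)\}\quad\text{on }\{|z|\le2R\}\setminus\Omega.$$
Put $w=L\log(|z|/R)$ for $|z|>2R$. By (A10), these pieces glue to a psh function when $L$ is large, and $w/L\in\mathcal L^+$. Fix such an $L$.

Let continuous $Q_k$ decrease to $w/L$ on $X$. Then $\tilde w=\lim V_{Q_k}$ equals $w/L$ on $X$, and $\mathrm{MA}(\tilde w)$ is carried by $X$. For $t>M/L$, the function $t+\tilde w$ satisfies (2): its Monge–Ampère measure is $\rho\nu$ in $\Omega$, and its value on $\partial\Omega$ is $t$. So it equals $\varphi$. By Theorem 1, for each such $t$,
$$L(U_d-t)\to u\quad\text{in }L_1(\Omega),\text{ in probability}. \tag{A11}$$

It remains to make the extremal polynomials vanish exactly on the sample. Fix $\varepsilon>0$. By (A9) and Lemma A1, there is $T$ such that, for large $d$ and with probability at least $1-\varepsilon$, at most $\varepsilon n$ indices have $\beta_i<e^{-dT}$. Call these indices bad.

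For each other index there is $g_i\in\mathcal H_d$ with $g_i(x_k)=\delta_{ik}$ and $\|g_i\|_X\le\sqrt D\,e^{dT}$. By counting dimensions, some polynomial $q$ of degree at most $\lceil(s!\,\varepsilon n)^{1/s}\rceil$ vanishes at all bad inputs and has $\|q\|_X=1$. By (F1),
$$n^{-1/s}\int_\Omega\big|\log|q|\big|\le C\varepsilon^{1/s}+o(1),$$
where $C$ is independent of $\varepsilon$.

Take $t=T+M/L+2$. For $z\in\Omega$, choose $f\in\mathcal H_d$ with $\|f\|_A=e^{-td}$ and $|f(z)|=e^{d(U_d(z)-t)}$. Then $\|f\|_X\le\sqrt D$. The polynomial $f_1=f-\sum_{i\text{ not bad}}f(x_i)g_i$ satisfies
$$\|f_1-f\|_X\le n\sqrt D\,e^{-d(M/L+2)},$$
and $qf_1$ vanishes on the whole sample. Thus, for large $d$,
$$e_n(z)\ge\frac{|q(z)|\,e^{d(U_d(z)-t)}}{4\sqrt D}\qquad\text{whenever }U_d(z)-t\ge-M/L-1.$$
Use (A11) and let $\varepsilon\to0$. This gives the matching lower bound in measure.

The functions $n^{-1/s}\log e_n$ are psh and nonpositive. By compactness of such families, their convergence in measure implies convergence in $L_{1,\rm loc}$. Hartogs' lemma bounds their maxima on $Y$ from above. For the lower bound on these maxima, truncate the functions from below at $-M-1$, and apply Lemma A1 and (F2) to Lebesgue measure on $Y$. ∎

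*Proof of Corollary 3.* Take $n=D$. By (F2) and Fubini's theorem, $\nu_c=\nu$. Since $\rho=1$, the functional $J$ is unchanged by adding constants. So, as $t\to\infty$, $\Phi(t)$ increases to the supremum in the statement.

The Remez inequality [25] states that $\|P\|_X\le(4k|X|/|S|)^{\deg P}\sup_S|P|$ for a real polynomial $P$ and a measurable subset $S$ of a convex body $X\subset\mathbb R^k$. Apply it to $|g|^2$ in (A9). The variables $b_i=(-d^{-1}\log\beta_i)_+$ then satisfy $\mathrm{Prob}(b_i>T)\le Ce^{-T/s}$.

Let $\Gamma=[v(x_i)^*v(x_k)]$, and let $\Gamma_G$ be its principal submatrix on $G=\{i:b_i\le T\}$. Then $\operatorname{tr}\Gamma_G^{-1}\le De^{2dT}$. For $t>T$ and large $d$, it follows that $\sigma^2I\preceq\Gamma_G$. Fischer's inequality gives
$$\det\Gamma\le\det A=\det(\Gamma+\sigma^2I)\le2^D(D+1)^D\det\Gamma_G.$$
Gram–Schmidt orthogonalization gives $\det\Gamma\ge\det\Gamma_G\prod_{i\notin G}\beta_i^2$. Consequently,
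$$0\le Z_d-\frac1{2dD}\log\det\Gamma\le o(1)+\frac1D\sum_ib_i\mathbf 1_{\{b_i>T\}}.$$
The mean of the last sum tends to zero as $T\to\infty$, uniformly in $d$. By Theorem 1 and boundedness, $Z_d\to-\Phi(t)$ in mean. Since $\det\Gamma=|\det[\ell_j(x_i)]|^2$, letting $T$ and $t$ tend to infinity proves the corollary. ∎
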